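# Near-Optimal Deviation-of-Information of Event-Triggered Sampling of Counting Signals over Non-Preemptive Tandem Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deviation-of-information (DoI) counts the sensor events that a remote monitor has not yet learned of. Noroozi and Fidler observed in examples that event-triggered systems reach about the DoI of time-triggered systems with fewer messages. We ask how far an event-triggered system can fall behind any other system. We consider arbitrary counting signals and tandems of lossless, non-preemptive links whose iid service times are independent across links and of the signal. The competing policy may know the future signal, use feedback, and drop or reorder messages. If it keeps the DoI at most $k$, sending every $k$th event through fifo queues keeps it at most $2k-1$, and no causal policy can guarantee less. If it exceeds $k$ at a fraction $\varepsilon$ of the events, sending every $ck$th event, for an integer $c\ge2$, exceeds $(c+1)k-1$ at a fraction of at most $c\varepsilon/(c-1)$. This factor is optimal among fifo samplers that do not know the network. For renewal signals and $\varepsilon\le4/9$, a tuned threshold is within a factor of 20 of the optimal per-event DoI quantile, whereas time-triggered systems can lose an unbounded factor.

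## I. Introduction

A sensor counts events and reports the count to a monitor over a series of links with random service times. A time-triggered system sends a report every $w$ time units. An event-triggered system sends one after every $\alpha$ events. Neither receives feedback, and both leave their messages to first-in first-out (fifo) queues.

Noroozi and Fidler [1] compare the two by their deviation-of-information (DoI), the difference between the true count and the count held by the monitor. They derive tail bounds for renewal signals and evaluate them for a single queue with exponential or deterministic inter-event and service times. After tuning, both systems reach similar DoI, and with random events the event-triggered system needs fewer messages.

They also point out a weakness of the event trigger. During a burst of events it sends faster, so it can congest the network just when updates matter most. A better-informed system could wait for acknowledgements, discard stale messages, or prepare for the burst. This raises our question: *over all signals and networks, how much can any system gain over the plain event trigger?*

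We answer it for counting signals and tandems of lossless, non-preemptive links with iid service times, independent across links and of the signal. Violations are counted over a whole time horizon or per event.

- For every signal, the threshold $\alpha=k$ keeps the DoI at most $2k-1$ over a horizon with at least the probability with which any policy keeps it at most $k$. If any policy exceeds $k$ at a fraction $\varepsilon<1/2$ of the events, then $\alpha=2k$ exceeds $3k-1$ at a fraction of at most $2\varepsilon$, and uses fewer messages. Th. 1 gives the trade-off for all $\alpha>k$.
- The level $2k-1$ is optimal among causal policies. When $k$ divides $\alpha$, the trade-off is optimal among fifo samplers that do not know the network (Th. 2).
- For renewal signals, the model of [1], no loss in $\varepsilon$ is needed. For $\varepsilon\le4/9$, a tuned threshold is within a factor of 20 of the optimal DoI quantile. As $\varepsilon\to0$ the factor improves to 7, up to four events (Th. 3).
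- No constant factor holds for time-triggered or other signal-agnostic systems, even for renewal signals and one link (Th. 4).

The constants do not depend on the number of links or on any distribution. For a single link we also bound the maximal deviation of continuous signals that are not monotone (Th. 5).

Sec. II discusses related work and Sec. III defines the model. Sec. IV gives the coupling on which our upper bounds rest. The theorems are proved in Sec. V, and Sec. VI concludes.

## II. Related Work

The closest work is [1], together with its continuation to hybrid triggers [2]. Earlier, Wang, Chen, and Ephremides [3] computed the mean deviation of a Poisson count under periodic, threshold, and zero-wait sampling through an exponential queue. These works analyze particular policies. For counting signals the DoI is also known as version age [4].

Optimality of threshold rules is known for specific signals. Sun, Polyanskiy, and Uysal [5] prove it for the mean-square error of a Wiener process sent through one queue, with a sampler that sees when the server is idle. Yi and Zhang [6] treat arbitrary signals by competitive analysis, but delivery is instantaneous and the cost is the number of messages.

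For multihop networks, Bedewy, Sun, and Shroff [7] show by coupling that serving the freshest message first minimizes the age-of-information among non-preemptive work-conserving policies. Their comparison keeps the sampling times fixed. In ours, the two systems sample at different times, and only the competitor has feedback and queue management. We are not aware of an earlier guarantee for a feedback-free trigger that holds for every counting signal and every service time distribution.

Our proofs use several classical ideas: Doob's optional skipping [8], the covering argument for the one-sided maximal inequality [9], Loynes' monotonicity [10], Hoeffding's decomposition [11], and the Loomis–Whitney inequality in Finner's form [12].

## III. System Model and Performance Metrics

### A. Sensor and Network Model

Events occur at times $0=E(0)\le E(1)\le E(2)\le\dots$ with $E(i)\to\infty$. The inter-event times are $I(i)=E(i)-E(i-1)$ and the signal is $C(t)=\max\{i\ge0:E(i)\le t\}$. Its distribution is arbitrary unless stated otherwise, and events may be simultaneous. A *renewal signal* has iid $I(i)$.

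A message sampled at time $a$ carries the count $C(a)$. It is delivered once it has crossed links $1,\dots,H$ in order. Each link carries one message at a time, without loss or interruption. Service times on link $h$ have an arbitrary distribution $F_h$ on $(0,\infty)$.

**Definition 1 (Policy).** A policy samples messages and schedules their transmissions. It may hold, reorder, or drop messages at any node. Number the transmissions $r=1,2,\dots$ in the order in which they start. Let $\mathcal F_0$ be generated by the entire signal and the policy's private randomness, and let $\mathcal F_r$ also include the first $r$ service times. Whether transmission $r$ takes place, and its link, starting time, and message, are determined by $\mathcal F_{r-1}$. Given $\mathcal F_{r-1}$, its service time has the distribution of its link.

A policy may thus know everything except the service times of transmissions that have not started. We use three subclasses.

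- A policy is *causal* if its actions up to time $t$ depend on the signal only up to time $t$.
- It is *signal-agnostic* if its sampling and delivery times are independent of the signal.
- An *open-loop sampler* computes its sampling times from the signal and private randomness, by the same rule for every network, and uses work-conserving fifo queues without drops.

The time-triggered system samples at $A(n)=nw$, and the event-triggered system at $A(n)=E(n\alpha)$ with $\alpha\in\mathbb N$. Both are causal open-loop samplers. We use the subscript $\pi$ for a general policy and $\alpha$ for the event-triggered system.

### B. Definition of Performance Metrics

Let $R(t)$ be the largest count delivered strictly before $t$, or zero if there is none. The DoI at time $t$ and the DoI at event $i$ are
$$\Phi(t)=C(t)-R(t),\qquad \phi(i)=i-R(E(i)).$$
The DoI rises only at events, so $\sup_{t\le\tau}\Phi(t)=\max_{0\le i\le C(\tau)}\phi(i)$. The *violation frequency* of a policy is
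$$V_\pi(k)=\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\mathsf P[\phi_\pi(i)>k].$$
For $\varepsilon\in(0,1)$, the optimal quantile $\phi^*_\varepsilon$ is the least $k\in\mathbb N$ such that some policy has $V_\pi(k)\le\varepsilon$.

For the event-triggered system, with delivery times $D(n)$, we also bound the peak DoI of [1],
$$\hat\Phi_\alpha(n)=C(D(n+1))-C(A(n)).$$
Let $\phi^{\rm ET}_\varepsilon$ be the least $x$ such that some $\alpha$ achieves both $V_\alpha(x)\le\varepsilon$ and $\sup_n\mathsf P[\hat\Phi_\alpha(n)>x]\le\varepsilon$. We do not rate competitors per update, since they could dilute that statistic with redundant updates while the signal is silent.

## IV. Comparison of Delivery Times

### A. Queueing Model

Let $L_h(n)$ be the service time of message $n$ on link $h$ of a fifo tandem. Its departure times satisfy
$$D_h(n)=\max\{D_{h-1}(n),D_h(n-1)\}+L_h(n),\tag{1}$$
where $D_0(n)=A(n)$, $D_h(0)=0$, and $D(n)=D_H(n)$. Iterating gives the max-plus representation
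$$D(n)=\max_{1\le\nu\le n}\{A(\nu)+S(\nu,n)\},\qquad S(\nu,n)=\max_{\nu=n_0\le\dots\le n_H=n}\ \sum_{h=1}^H\sum_{m=n_{h-1}}^{n_h}L_h(m).\tag{2}$$
Here $S(\nu,n)$ is the time an empty network needs to clear the batch of messages $\nu,\dots,n$. Deleting messages from a batch cannot increase this time.

For the event-triggered system and $y\in\mathbb N$, define
$$Q(\alpha,y)=\sup_{n\ge1}\mathsf P[D(n)\ge E(n\alpha+y)].$$
This quantity controls both metrics. For all $n$ and $i$,
$$\mathsf P[\hat\Phi_\alpha(n)\ge\alpha+y]\le Q(\alpha,y),\qquad \mathsf P[\phi_\alpha(i)\ge\alpha+y]\le Q(\alpha,y).\tag{3}$$
Indeed, the first event implies $C(D(n+1))\ge(n+1)\alpha+y$. The second implies that message $m=\lfloor(i-y)/\alpha\rfloor\ge1$ is not delivered before $E(i)$, and $E(i)\ge E(m\alpha+y)$.

### B. Coupling with an Arbitrary Policy

The next lemma lets a fifo system inherit the deliveries of a policy that it cannot observe.

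**Lemma 1 (Coupling).** Let $\pi$ be a policy, and let $A(1)\le A(2)\le\dots$ be times determined by the signal. A fifo tandem with these arrivals can be coupled with $\pi$ so that the following hold.

1. The service times $L_h(n)\sim F_h$ are independent of each other and of the signal.
2. For all $n$ and $t$: if for each $\nu\le n$ at least $n-\nu+1$ messages of $\pi$ are sampled at or after $A(\nu)$ and delivered before $t$, then $D(n)<t$.

*Proof.* *a) Construction.* Let a passenger $n$ arrive at link 1 at time $A(n)$. Whenever $\pi$ starts a transmission on a link where passengers are present, the one with the smallest index boards it. This passenger reaches the next link when the transmission ends. Passengers have no effect on $\pi$.

Let $L_h(n)$ be the service time, and $D'_h(n)$ the end time, of the transmission that passenger $n$ boards on link $h$. If there is none, set $D'_h(n)=\infty$ and draw $L_h(n)$ from $F_h$ independently of everything else. Put $D'_0(n)=A(n)$ and $D'_h(0)=0$. Passengers stay in order, so $D'$ satisfies (1) with "$\ge$" in place of "$=$". The fifo tandem with these service times therefore has $D(n)\le D'_H(n)$.

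*b) Distribution.* Service times are positive, so whether a passenger boards transmission $r$, and which one, is determined by $\mathcal F_{r-1}$. For finitely many pairs $(n,h)$, take bounded functions $g_{n,h}\ge0$ with $\int g_{n,h}\,dF_h=1$. Let $Z_r$ be the product of $g_{n,h}(L_h(n))$ over those pairs that use one of the first $r$ transmissions.

Each step adds at most one factor, and that factor has conditional mean one. Hence $Z_r$ is a bounded martingale and $\mathsf E[Z_\infty\mid\mathcal F_0]=1$. The independently drawn service times also contribute factors of mean one, so
$$\mathsf E\Big[\prod g_{n,h}(L_h(n))\Bigm|\mathcal F_0\Big]=1.$$
Taking normalized indicator functions proves claim 1.

*c) Deliveries.* For $\nu=n,n-1,\dots,1$, select a new message of $\pi$ that is sampled at or after $A(\nu)$ and delivered before $t$. The sorted sampling times $e_0(1)\le\dots\le e_0(n)$ of these messages satisfy $e_0(\nu)\ge A(\nu)$.

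Let $b_h(\nu)$ and $e_h(\nu)$ be the start and end of the $\nu$th of their transmissions on link $h$, in order of time. By time $b_h(\nu)$, at least $\nu$ selected messages have reached link $h$. Thus $b_h(\nu)\ge e_{h-1}(\nu)$. Also $b_h(\nu)\ge e_h(\nu-1)$ for $\nu\ge2$.

We obtain $D'_h(\nu)\le e_h(\nu)$ by induction on $h+\nu$. At time $b_h(\nu)$, passenger $\nu$ has reached link $h$ and all earlier passengers have left it. So it boards this transmission or an earlier one. Finally, $D(n)\le D'_H(n)\le e_H(n)<t$. ∎

A policy with small DoI must deliver many messages, as the following count shows.

**Lemma 2 (Message count).** Let $\mathcal G=\{j\ge1:\phi_\pi(j+k)\le k\}$. For $1\le i\le j$, at least $|\mathcal G\cap[i,j]|/k$ messages of $\pi$ are sampled at or after $E(i)$ and delivered before $E(j+k)$.

*Proof.* If $m\in\mathcal G$, some message sampled at a time $a\ge E(m)$ is delivered before $E(m+k)$. Then $m\le C(a)<m+k$, so one message accounts for at most $k$ values of $m$. ∎

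## V. DoI Bounds

### A. Arbitrary Counting Signals

**Theorem 1 (Comparison with any policy).** Consider any signal, network, and policy $\pi$ as in Sec. III, and let $k\in\mathbb N$.

(a) For $\alpha=k$ and all $\tau\ge0$,
$$\mathsf P\Big[\sup_{t\le\tau}\Phi_\alpha(t)>2k-1\Big]\le\mathsf P\Big[\sup_{t\le\tau}\Phi_\pi(t)>k\Big].$$

For $\alpha>k$, put $\delta=\dfrac{\alpha}{\alpha-k}V_\pi(k)$.

(b) It holds that $V_\alpha(\alpha+k-1)\le\delta$.

(c) If the inter-event times are stationary, then $Q(\alpha,k)\le\delta$. Hence $\mathsf P[\hat\Phi_\alpha(n)>\alpha+k-1]\le\delta$ for all $n$.

(d) If $\delta<1$, the long-run mean number of messages per event delivered by $\pi$ exceeds the $1/\alpha$ sent by the event-triggered system.

Once the target $k$ is fixed, the threshold can be chosen without knowing the signal or the network.

*Proof.* Let $\alpha\ge k$ and define
$$\mathcal M=\Big\{j\ge1:\ |\mathcal G\cap[i,j]|\le\tfrac k\alpha(j-i)\ \text{ for some } 1\le i\le j\Big\}.$$
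Fix a phase $z\in\{1,\dots,\alpha\}$, put $s_n=z+(n-1)\alpha$, and apply Lem. 1 with $A(n)=E(s_n)$. The event-triggered system has $z=\alpha$.

If $j\notin\mathcal M$ and $s_n\le j$, then for each $\nu\le n$
$$|\mathcal G\cap[s_\nu,j]|>\tfrac k\alpha(j-s_\nu)\ge k(n-\nu).$$
By Lem. 2, more than $n-\nu$ messages of $\pi$ are sampled at or after $A(\nu)$ and delivered before $E(j+k)$. Lem. 1 gives
$$j\notin\mathcal M,\quad s_n\le j\quad\Longrightarrow\quad D(n)<E(j+k).\tag{4}$$
Taking $z=\alpha$ and $n=\lfloor j/\alpha\rfloor$ yields
$$j\notin\mathcal M\quad\Longrightarrow\quad\phi_\alpha(j+k)\le\alpha+k-1.\tag{5}$$
For $j<\alpha$, and for the first $k$ events, this bound is immediate from $\phi(i)\le i$.

*a) Maximal DoI.* Let $\alpha=k$ and suppose $\Phi_\pi\le k$ on $[0,\tau]$. Then all $j\le C(\tau)-k$ lie in $\mathcal G$, so none of them lies in $\mathcal M$. By (5), $\Phi_\alpha\le2k-1$ on $[0,\tau]$.

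*b) Violation frequency.* Take the largest $j\in\mathcal M\cap[1,N]$ and an interval $[i,j]$ from the definition of $\mathcal M$. Repeat with $\mathcal M\cap[1,i-1]$, and so on. This covers $\mathcal M\cap[1,N]$ by disjoint intervals, each having a fraction of at least $1-k/\alpha$ of its points outside $\mathcal G$. Therefore
$$\mathsf E|\mathcal M\cap[1,N]|\le\frac{\alpha}{\alpha-k}\sum_{j=1}^N\mathsf P[\phi_\pi(j+k)>k].\tag{6}$$
Together with (5), this proves (b).

*c) Peak DoI.* Let $q_n=\mathsf P[D(n)\ge E(s_n+k)]$. By (2) and stationarity, $q_n$ does not depend on $z$. Omitting the term $\nu=1$ in (2) shows that $q_{n+1}\ge q_n$, so $q_n\uparrow Q(\alpha,k)$. By (4), $q_n\le\mathsf P[s_n\in\mathcal M]$ for every phase. Summing over $z$ and $n$ gives
$$\alpha\sum_{n=1}^Nq_n\le\mathsf E|\mathcal M\cap[1,N\alpha]|.$$
Divide by $N\alpha$, use (6), and let $N\to\infty$. The peak DoI bound follows from (3).

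*d) Messages.* By Lem. 2 with $i=1$, the lower limit of the mean number of deliveries per event is at least $(1-V_\pi(k))/k$. This exceeds $1/\alpha$ exactly when $\delta<1$. ∎

It matters that (b) averages over events and not over time. Suppose $b$ events occur together every $T$ time units and service takes one unit. One message per batch gives $\Phi(t)=0$ except for a fraction $1/T$ of the time, while every threshold $\alpha<b/T$ overloads the link.

### B. Tightness

**Theorem 2 (Lower bounds).** Let $k\in\mathbb N$. The following hold already for a single link with deterministic service.

(a) There is a random signal for which some policy always has $\Phi(t)\le k$, while every causal policy reaches $2k-1$ with positive probability.

(b) Let $c\in\mathbb N$ and $0\le\kappa<c/(c-1)$, where $1/0=\infty$. There are a periodic signal and two links with the following property. Every open-loop sampler $\sigma$ satisfies
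$$V_\sigma((c+1)k-1)>\kappa\,V_\pi(k)$$
on one of the two links, where $\pi$ is a time-triggered system.

Part (a) matches Th. 1(a), and part (b) matches Th. 1(b) with $\alpha=ck$.

*Proof.* *a) Causal policies.* The case $k=1$ is trivial, so let $k\ge2$ and let service take one time unit. The base signal has single events at $4,8,\dots,4(k-1)$ and $k$ events at time $4k$. For $g\in\{\frac14,\frac24,\dots,4k\}$, variant $g$ agrees with the base signal on $[0,g)$. It then has $k-1$ events at $g$ and $k$ events at $g+\frac32$. All signals continue with single events at $4k+8,4k+12,\dots$. Choose one of these $16k+1$ signals uniformly.

A policy that knows the signal sends one message at each event time, except that in variant $g$ it skips the last single event before $g$. Its DoI never exceeds $k$.

Now take a causal policy and fix its private randomness. If it starts no transmission before $4k$ on the base signal, then $\Phi(4k)=2k-1$. Otherwise its first transmission starts in some $[g-\frac14,g)$, and it does the same on variant $g$. That message misses both batches, and no other message is delivered before $g+\frac74$. Hence $\Phi(g+\frac32)\ge2k-1$.

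*b) Open-loop samplers.* Put $x=(c+1)k-1$ and choose $\ell\in(0,1)$ with $c/(c-\ell)>\kappa$. Take a large integer $b$ and an integer $T\ge cb/(c-\ell)$. The signal repeats a frame of length $T$ that contains $B=b+T-1$ batches of $k$ simultaneous events. Within the frame, batch $\beta$ occurs at
$$t_\beta=\beta/b\quad(1\le\beta\le b),\qquad t_\beta=\beta-b+1\quad(b\le\beta\le B).$$
The fast link has service time $1/(2b)$, and on it $w=1/b$ gives $V_\pi(k)=0$. The slow link has service time $\ell$, and on it $w=1$ gives $V_\pi(k)\le b/B$.

We may assume that $V_\sigma(x)=0$ on the fast link. The expected fraction of frames without a violation on that link then tends to one. Consider such a frame. The DoI at the last event of a batch is a multiple of $k$, so it is at most $ck$. Thus
$$\sigma\text{ samples in }[t_{\beta-c},t_\beta)\quad\text{for every }c<\beta\le B.\tag{7}$$

On the slow link, $\sigma$ uses the same sampling times. Suppose an event of batch $\beta\ge c+2$ has DoI at most $x$ there. Then a message sampled at or after $t_{\beta-c-1}$ is delivered before $t_\beta$. By fifo order, so are the messages sampled in $[t_1,t_{\beta-c-1})$, and by (7) there are at least $\lfloor(\beta-c-2)/c\rfloor$ of those. In total, at least $(\beta-c-1)/c$ messages are served within $[t_1,t_\beta)$. Hence
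$$\ell(\beta-c-1)/c<\max\{1,\beta-b+1\}.$$
This inequality fails whenever
$$c+1+\frac c\ell\le\beta\le\frac{c(b-1)-\ell(c+1)}{c-\ell}.$$
All events of these batches violate the level $x$. For large $b$ we obtain
$$V_\sigma(x)\ge\frac1B\Big(\frac{cb}{c-\ell}-O(1)\Big)>\frac{\kappa b}{B}.\qquad∎$$

The example also shows that $\phi^{\rm ET}_\varepsilon/\phi^*_\varepsilon$ is unbounded over general signals, even though $\alpha$ is tuned to the link. Given $K\in\mathbb N$, take $c=2K+2$, $\kappa=1$, the slow link, and $T$ so large that $\varepsilon=b/B<1/2$. Then $\phi^*_\varepsilon\le k$. A threshold $\alpha\le ck$ satisfies (7), so $V_\alpha(Kk)>\varepsilon$. For $\alpha>ck$, event $i\in(n\alpha,(n+1)\alpha]$ has DoI at least $i-n\alpha-k+1$, so $V_\alpha(Kk)\ge1/2$.

### C. Renewal Signals

Independent inter-event times rule out this behavior.

**Theorem 3 (DoI quantiles).** For every renewal signal and every network as in Sec. III,
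$$\phi^{\rm ET}_\varepsilon\le20\,\phi^*_\varepsilon-1\qquad\text{if }\varepsilon\le4/9.$$
Moreover, for every $d\in\mathbb N$,
$$\phi^{\rm ET}_\varepsilon\le\Big(7+\frac{16}d\Big)\phi^*_\varepsilon+4\qquad\text{if }2\varepsilon\le(6d+3)^{-(2d+1)}.$$

No moment assumptions are needed. A message can be late because of long service times or because of short inter-event times. Sending half as many messages roughly halves the probability of the first cause, and allowing more events suppresses the second. The next lemma makes this precise without separating the two causes.

**Lemma 3 (Halving the tail).** Consider a renewal signal and $a,k,d\in\mathbb N$. Write $m^+=m+\lceil m/d\rceil$. If $Q(a,k)\le q$ with $q\in(0,1]$, then
$$Q\big((2a)^+,(a+k)^+\big)\le\frac q2\Big(1+3q^{1/(2d+1)}\Big).\tag{8}$$
If in addition $q\le2/3$, then
$$Q(4a,2a+2k)\le\frac q2+\frac{q^2}4.\tag{9}$$

*Proof.* Count messages backwards from a tagged message $0$. Let $\mathbf S$ be the iid sequence of their service time vectors, and let $W_m(\mathbf S)$ be the time to clear the batch $m,m-1,\dots,0$. For parameters $(\alpha,y)$, let $\mathbf J=(J_0,J_1,\dots)$ have independent entries, independent of $\mathbf S$. Here $J_0$ is a sum of $y$ inter-event times and every other entry is a sum of $\alpha$. Define
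$$f(\mathbf S,\mathbf J)=\mathbf 1\{W_m(\mathbf S)\ge J_0+\dots+J_m\text{ for some }m\ge0\}.$$
By (2) and monotone convergence, $Q(\alpha,y)=\mathsf Ef$. The function $f$ is non-increasing in $\mathbf J$.

From now on $\mathbf J$ has parameters $(2a,a+k)$. Put $p=\mathsf Ef$, $u=\mathsf E[f\mid\mathbf J]$, and $v=\mathsf E[f\mid\mathbf S]$.

*a) Splitting the messages.* Take $(\tilde{\mathbf S},\tilde{\mathbf J})$ with parameters $(a,k)$. Let $\mathbf S$ and $\mathbf S'$ be the even and odd subsequences of $\tilde{\mathbf S}$, and let $J_m=\tilde J_{2m}+\tilde J_{2m+1}$. Then $\mathbf S,\mathbf S',\mathbf J$ are independent and $\mathbf J$ has the required distribution. Since $W_{2m+1}(\tilde{\mathbf S})\ge\max\{W_m(\mathbf S),W_m(\mathbf S')\}$,
$$2p-\mathsf Eu^2=\mathsf E\max\{f(\mathbf S,\mathbf J),f(\mathbf S',\mathbf J)\}\le Q(a,k)\le q.\tag{10}$$
In particular, $p\le q$.

*b) Splitting the events.* We use the following inequality [12]. If $X_0,\dots,X_d$ are independent and each event $B_j$ is determined by the variables other than $X_j$, then
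$$\mathsf P[B_0\cap\dots\cap B_d]\le\prod_{j=0}^d\mathsf P[B_j]^{1/d}.$$
For $d=1$ this is just independence.

Take $\mathbf J^+$ with parameters $((2a)^+,(a+k)^+)$. Each entry is a sum of $m^+$ inter-event times, where $m=2a$ or $m=a+k$. Distribute these terms over classes $0,\dots,d$, with at most $\lceil m/d\rceil$ terms per class. Let $X_j$ collect the terms of class $j$ from all entries.

In each entry, sum $m$ terms outside class $j$. This gives a sequence $\mathbf J^{(j)}\le\mathbf J^+$ that is distributed as $\mathbf J$ and does not involve $X_j$. If $f(\mathbf S,\mathbf J^+)=1$, then $f(\mathbf S,\mathbf J^{(j)})=1$ for all $j$. Applying the inequality conditionally on $\mathbf S$ yields
$$Q\big((2a)^+,(a+k)^+\big)\le\mathsf E\,v^{1+1/d}.\tag{11}$$

*c) Proof of (8).* Let $\eta>0$. In (10), replace each $f$ by the smaller function $f\cdot\mathbf 1\{v>\eta\}$, with $v$ evaluated at $\mathbf S$ and $\mathbf S'$, respectively. Inclusion-exclusion and Markov's inequality give
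$$q\ge2\,\mathsf E[v\mathbf 1\{v>\eta\}]-\mathsf P[v>\eta]^2\ge2\,\mathsf E[v\mathbf 1\{v>\eta\}]-q^2/\eta^2.$$
Therefore
$$\mathsf E\,v^{1+1/d}\le\eta^{1/d}q+\frac q2+\frac{q^2}{2\eta^2}.$$
The choice $\eta=q^{d/(2d+1)}$ gives (8).

*d) Proof of (9).* Use (11) with $d=1$. Since $u$ and $v$ are independent and $f^2=f$,
$$0\le\mathsf E(f-u-v+p)^2=p+p^2-\mathsf Eu^2-\mathsf Ev^2.$$
With (10) this gives $\mathsf Ev^2\le q-p(1-p)$. If $p>q/2$, then $q/2<p\le q\le1-q/2$. Hence $p(1-p)\ge\frac q2(1-\frac q2)$, and (9) follows. If $p\le q/2$, then $\mathsf Ev^2\le p\le q/2$. ∎

*Proof of Theorem 3.* We may assume that $k=\phi^*_\varepsilon$ is finite. By Th. 1(c), $Q(a,k)\le a\varepsilon/(a-k)$ for all $a>k$.

For $\varepsilon\le4/9$, take $a=3k$ and $q=3\varepsilon/2$. Then (9) gives
$$Q(12k,8k)\le\tfrac34\varepsilon+\tfrac9{16}\varepsilon^2\le\varepsilon.$$
By (3), the threshold $12k$ achieves the level $20k-1$.

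For the second bound, take $a=2k+\lceil k/d\rceil$ and $q=\frac{2d+1}{d+1}\varepsilon\le2\varepsilon$. The assumption on $\varepsilon$ gives $3q^{1/(2d+1)}\le1/(2d+1)$, so the right-hand side of (8) is at most $\varepsilon$. By (3),
$$\phi^{\rm ET}_\varepsilon\le(2a)^++(a+k)^+-1\le\Big(1+\frac1d\Big)\Big(7k+\frac{3k}d+3\Big)+1\le\Big(7+\frac{16}d\Big)k+4.\qquad∎$$

### D. Time-Triggered Systems

The similar performance observed in [1] does not extend to a guarantee in the opposite direction.

**Theorem 4 (Signal-agnostic policies).** For every $K\in\mathbb N$ and $\varepsilon\in(0,1)$ there are a renewal signal and a single link such that $\phi^{\rm ET}_\varepsilon=1$, while every signal-agnostic policy has $V_\pi(K)\ge1-\varepsilon$.

This covers every update interval $w$, as well as zero-wait sampling with feedback.

*Proof.* Put $\gamma=\varepsilon/(2K)$, $p=\gamma\varepsilon/2$, and $l=4K/(p\varepsilon)$. The service time $L$ equals $l$ with probability $p$ and $1/2$ otherwise, so $\mathsf EL\ge4K/\varepsilon$. The inter-event time $I$ equals a large irrational number $g$ with probability $\gamma$ and $1$ otherwise.

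*a) Event-triggered system.* With independent copies $L_i$ and $I_i$,
$$Q(1,1)=\mathsf P\Big[\sum_{i=1}^m(L_i-I_i)\ge0\text{ for some }m\ge1\Big].$$
Let $m_0$ be the first index with $I_i=g$. A long service time occurs before $m_0$ with probability at most $p/\gamma=\varepsilon/2$. Otherwise all sums with $m<m_0$ are negative.

Let $\xi$ be the infimum over $m\ge m_0$ of the fraction of indices $i\le m$ with $I_i=g$. By the law of large numbers, $\xi>0$ almost surely, and its distribution does not depend on $g$. The sums with $m\ge m_0$ are at most $m(l-\xi g)$. Hence
$$Q(1,1)\le\varepsilon/2+\mathsf P[\xi\le l/g]\le\varepsilon$$
for large $g$. By (3), $\phi^{\rm ET}_\varepsilon=1$.

*b) Signal-agnostic policies.* For $i>K$, the last $K$ inter-event times before event $i$ all equal $1$, except with probability at most $K\gamma=\varepsilon/2$. In that case $\phi_\pi(i)\le K$ requires $E(i)\in(s,s+K]$ for some delivery time $s$.

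By the elementary renewal theorem, the mean number of deliveries up to time $t$ is at most $t/\mathsf EL+o(t)$. The mean number of events in $(s,s+K]$ is bounded in $s$. Since $I$ is non-lattice, it tends to $K/\mathsf EI$ by Blackwell's theorem [13].

Take $t=2N\,\mathsf EI$, so that $\mathsf P[E(N)>t]\to0$. Deliveries are independent of the signal. The mean number of events up to $t$ that follow a delivery within $K$ time units is therefore at most
$$2NK/\mathsf EL+o(N)\le N\varepsilon/2+o(N).$$
It follows that $\sum_{i\le N}\mathsf P[\phi_\pi(i)\le K]\le N\varepsilon+o(N)$. ∎

### E. Signals That Are Not Monotone

Signals such as the Wiener process are named in [1] as a harder case. For one link, our coupling extends to them.

Let $X(t)$ be a random signal with continuous paths in a metric space, and let messages carry samples of $X$. The monitor holds the freshest delivered sample, initially $X(0)$, and $\Phi(t)$ is its distance from $X(t)$. The event-triggered system has $A(0)=0$ and samples as soon as the distance from its last sample reaches a real threshold $\alpha$.

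**Theorem 5 (Continuous signals).** For $H=1$, any such signal, any policy $\pi$, any $\tau\ge0$, and real numbers $\alpha>2k>0$,
$$\mathsf P\Big[\sup_{t\le\tau}\Phi_\alpha(t)>\alpha+4k\Big]\le\mathsf P\Big[\sup_{t\le\tau}\Phi_\pi(t)>k\Big].$$

*Proof.* Parts a) and b) of the proof of Lem. 1 apply unchanged. Let $e_1<e_2<\dots$ be the delivery times of $\pi$, with $e_0=0$, and with $e_m=\infty$ if there are fewer than $m$ deliveries.

Suppose $\Phi_\pi\le k$ on $[0,\tau]$. The monitor's value is constant between deliveries, so by continuity $X$ has diameter at most $2k$ on each $[e_m,e_{m+1}]\cap[0,\tau]$. Each of these sets therefore contains at most one $A(n)$.

Let $A(n)\le\tau$ lie in $[e_m,e_{m+1})$. By induction on $n$, passenger $n$ has left the link by $e_{m+2}$: its predecessor has left by $e_{m+1}$, and transmission $m+2$ starts no earlier than $e_{m+1}$. Thus $D(n)\le e_{m+2}$.

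For $t\le\tau$, let $n$ be the first event-triggered message not delivered before $t$. If $t\le A(n)$, then $\Phi_\alpha(t)\le\alpha$. Otherwise $e_m\le A(n)<t\le e_{m+2}$, and the triangle inequality gives $\Phi_\alpha(t)\le\alpha+4k$. ∎

### F. Numerical Example

Th. 1(c) can also be read as a lower bound on all policies. We use the parameters of [1]: Poisson events of rate $0.5$, one exponential link of rate $0.25$, and $\varepsilon=10^{-6}$.

A single service time covers at least $k$ events with probability $(2/3)^k$, so $Q(\alpha,k)\ge(2/3)^k$. Letting $\alpha\to\infty$ gives $V_\pi(k)\ge(2/3)^k$ for every policy. Hence $\phi^*_\varepsilon\ge35$.

For $\alpha=8$, the threshold chosen in [1], the GI/M/1 sojourn time distribution [13] gives $Q(8,y)=\rho^y$. Here $\rho\approx0.6766$ is the root in $(0,1)$ of $\rho=2/(3-\rho^8)$. Since $\rho^{36}<10^{-6}$, we have $\phi^{\rm ET}_\varepsilon\le43$. In this example, feedback, queue management, and knowledge of the future signal together save at most eight events.

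## VI. Conclusions

We compared the event trigger with all non-preemptive policies, for counting signals and tandems of independent links with iid service times. Its maximal DoI is within a factor of two of any policy, which is the best that a causal policy can guarantee. Its per-event violation frequency obeys a trade-off that is tight among open-loop samplers at thresholds $\alpha=ck$. For renewal signals and $\varepsilon\le4/9$, its tuned DoI quantile is within a universal factor of the optimum, and no signal-agnostic policy has this property. We do not claim that the constants in Th. 3 and Th. 5 are the best possible. Preemption and packet loss are not covered.

## References

[1] M. Noroozi and M. Fidler, "Age- and deviation-of-information of time-triggered and event-triggered systems," arXiv:2206.01428, 2022.

[2] M. Noroozi and M. Fidler, "Age- and deviation-of-information of hybrid time- and event-triggered systems: What matters most, determinism or resource conservation?" *Performance Evaluation*, 2024.

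[3] M. Wang, W. Chen, and A. Ephremides, "Real-time reconstruction of counting process through queues," arXiv:1901.08197, 2019.

[4] R. D. Yates, "The age of gossip in networks," *Proc. IEEE ISIT*, 2021.

[5] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, 2020.

[6] K. Yi and Q. Zhang, "Multidimensional online tracking," *ACM Trans. Algorithms*, 2012.

[7] A. M. Bedewy, Y. Sun, and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, 2019.

[8] J. L. Doob, "Note on probability," *Ann. of Math.*, 1936.

[9] F. Riesz, "Sur un théorème de maximum de MM. Hardy et Littlewood," *J. London Math. Soc.*, 1932.

[10] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, 1962.

[11] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, 1948.

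[12] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, 1992.

[13] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.
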